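# Globally Optimal Training of Mahalanobis Distance on Several Clustered Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

*Supervised clustering learns a distance from $m$ datasets whose partitions into $k$ clusters are known. Law, Yu, Cord and Xing posed this task as the minimization of a nonconvex worst-case empirical risk over Mahalanobis distances, and solved it in closed form for $m=1$. We solve it, to any prescribed accuracy, for every $m$. Metrics of rank $mk$ suffice, and this rank can be necessary. For fixed $m$ and $k$, our algorithm makes one pass over the data and then takes time polynomial in the dimension and in the number of requested digits, with exponent $O(m^3k^2)$. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor for $m\ge 2$. The problem is NP-hard for every fixed $k$ when $m$ is unbounded, and already for two datasets when $k$ is unbounded.*

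## 1. Introduction

The output of a clustering algorithm depends on the distance used to compare objects. When several correctly clustered datasets are available, such as segmented images, it is natural to learn one distance that reproduces all their partitions as well as possible.

Bach and Jordan [2] learned similarities for spectral clustering in this way. Lajugie et al. [13] learned a Mahalanobis distance by minimizing a convex upper bound on the training error. Law et al. [14] proposed to minimize the error itself. They stated the problem for $m$ datasets, and their main theorem gives a closed-form optimum for $m=1$. For $m>1$ they merge the datasets into one. This changes the objective, and Section 5 shows that the resulting metric can be almost as bad as possible. A later extension [15] addresses weak supervision. We know of no earlier global algorithm or hardness result specific to the problem with $m\ge2$.

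Two lines of work in optimization are relevant. Systems with a fixed number of quadratic equations can be solved in polynomial time [3, 4, 9], and we use [9] as a subroutine. It does not apply directly, because the unknown metric and the eigenvector conditions both grow with the dimension. On the negative side, general quadratic optimization over projectors is NP-hard [12], and a rank-one term can turn a closed-form trace problem into an NP-hard one [5]. These results concern other objectives.

In this paper we extend the theorem of [14] to any number of datasets and determine the cost of doing so. The algorithm needs no assumption on ranks or eigenvalue gaps, and no correspondence between the clusters of different datasets. Its exponent $O(m^3k^2)$ is matched by a lower bound in both parameters at once.

## 2. Preliminaries

**Notation:** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|_2$ for the spectral norm, $A^\dagger$ for the pseudoinverse, and $[A,B]=AB-BA$. The set of rank-$k$ orthogonal projectors of order $n$ is $\mathcal L_k^n$, and $P^\perp=I-P$. A *metric* is a nonzero positive semidefinite (PSD) matrix $M\in\mathbb R^{d\times d}$.

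**Supervised clustering:** We are given nonzero data matrices $X_i\in\mathbb R^{n_i\times d}$, with $n_i\ge k$, and targets $C_i\succeq0$ of order $n_i$, for $i=1,\dots,m$. Arbitrary PSD targets are the setting of [14, Theorem 3.1]. The main example is a *partition target* $YY^\dagger$, where $Y\in\{0,1\}^{n_i\times k}$ assigns the rows to $k$ nonempty clusters. The two-class model of [14, Section 4] corresponds to $k=1$. We set
$$n=\sum_i n_i,\qquad S_i=X_i^\top X_i,\qquad B_i=X_i^\top C_iX_i .$$

**Worst-case empirical risk:** The *predictions* of relaxed kmeans are the projectors onto $k$ leading eigenvectors [7]:
$$f_M(X_i)=\operatorname*{argmax}_{P\in\mathcal L_k^{n_i}}\langle P,X_iMX_i^\top\rangle .$$
Problem (13) of [14] is
$$R^*=\inf_M R(M),\qquad R(M)=\sum_{i=1}^m\ \max_{P\in f_M(X_i)}\|P-C_i\|^2. \tag{1}$$
We omit the normalization $\operatorname{tr}M=1$, since $R$ is scale invariant.

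**Model of computation:** Inputs are rational and written in binary. *Solving* (1) means computing $R^*$ within a given additive error $\varepsilon\in(0,1)$. We use the Exponential Time Hypothesis (ETH) in the following equivalent form [11]: for some $c_0>0$, 3-SAT with $\ell$ variables and clauses in total cannot be decided in time $O(2^{c_0\ell})$.

**Few quadratic forms:** We need the following result of Grigoriev and Pasechnik [9, Theorem 1.2]. Let $\mathcal Q:\mathbb R^\nu\to\mathbb R^u$ have integer polynomial components of degree at most two, and let $p$ be an integer polynomial of degree at most $D$. One can compute a finite subset of $\{x:p(\mathcal Q(x))=0\}$ meeting each of its connected components in $(D\nu)^{O(u)}$ arithmetic operations. The integers involved have length at most $(D\nu)^{O(u)}$ times the input length. The points are returned exactly, as vectors of real algebraic numbers.

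## 3. Proposed Solution and Optimization

### 3.1. A low-rank formulation

Define the *gain* of dataset $i$ by $g_i(M)=\min_{P\in f_M(X_i)}\langle P,C_i\rangle$. Then
$$R(M)=\sum_i\big(k+\|C_i\|^2\big)-2\sum_i g_i(M). \tag{2}$$
Put $k_i=\min\{k,\operatorname{rank}X_i\}$ and $r=\min\{d,mk\}$. Call $M$ *regular* if $\operatorname{rank}(X_iMX_i^\top)\ge k_i$ for all $i$. Every positive definite metric is regular.

**Lemma 3.1.** *The infimum (1) is unchanged if $M$ is restricted to positive definite metrics, or to regular metrics of rank at most $r$. If it is attained, it is attained at rank at most $r$.*

### 3.2. A solution for any number of datasets

The next two theorems are our main result.

**Theorem 3.2.** *A deterministic algorithm, given $k$, $\varepsilon$ and the matrices $S_i,B_i$ with entries of bit length at most $\beta$, returns a real algebraic matrix $L\in\mathbb R^{d\times r}$ with $R(LL^\top)\le R^*+\varepsilon$ in*
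$$(2md)^{O(m^3k^2)}\cdot\operatorname{poly}\big(\beta,\log(1/\varepsilon)\big)$$
*bit operations. Computing $R^*$ within $\varepsilon$ takes additional time polynomial in the size of the data and in $\log(1/\varepsilon)$.*

For partition targets, all $S_i$ and $B_i$ are formed in $O(nd^2)$ arithmetic operations. The dependence of training on $n$ is therefore the same as in [14].

**Theorem 3.3.** *Assume ETH. There is $c>0$ such that, for all but finitely many fixed pairs $(m,k)$ with $m\ge2$, no algorithm solves (1) in time $O(\sigma^{c\,m^3k^2})$, where $\sigma$ is the input length. For $m\ge10$, this holds even with partition targets.*

The next theorem shows that neither parameter can be left unbounded, even at moderate accuracy.

**Theorem 3.4.** *Solving (1) with partition targets, and with $1/\varepsilon$ bounded by a polynomial in the input length, is NP-hard in each of the following cases:*

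*(a) $k\ge1$ is fixed and $m$ is part of the input;*

*(b) $m=2$ and $k$ is part of the input, even if $(1-\xi)S_1\preceq S_2\preceq(1+\xi)S_1$ for an arbitrary fixed $\xi>0$.*

Part (b) is sharp in $\xi$, because exactly proportional $S_i$ admit a closed form for every $m$.

**Proposition 3.5.** *Suppose $S_i=c_iS$ with $c_i>0$. Let $G=S^{\dagger/2}(\sum_iB_i/c_i)S^{\dagger/2}$, and let $\Pi$ project onto $\min\{k,\operatorname{rank}S\}$ leading eigenvectors of $G$ within the range of $S$. Then $M=S^{\dagger/2}\Pi S^{\dagger/2}$ is optimal for (1).*

All proofs are in the appendix.

### 3.3. The training algorithm

We describe the worst prediction, including ties, by a small polynomial system. For each $i$, choose integers $1\le a_i\le k_i\le b_i\le r$. They mark the eigenvalues tied with the $k_i$-th one.

The unknowns are $L\in\mathbb R^{d\times r}$ and, for each dataset, $V\in\mathbb R^{r\times r}$, $\lambda\in\mathbb R^r$ and $h\in\mathbb R^{b_i}$. Dropping the subscript $i$, impose
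$$
\begin{aligned}
&V^\top V=I,\qquad V^\top(L^\top SL)V=\operatorname{diag}(\lambda),\qquad \lambda_1\ge\dots\ge\lambda_r,\\
&\lambda_a=\lambda_b>0,\qquad \lambda_{a-1}>\lambda_a\ \text{ if }a>1,\qquad \lambda_b>\lambda_{b+1}\ \text{ if }b<r,\\
&\big(V^\top(L^\top BL)V\big)_{jj}=\lambda_jh_j\quad(j\le b),\\
&\big(V^\top(L^\top BL)V\big)_{jl}=0\quad(a\le j<l\le b),\qquad h_a\le\dots\le h_b .
\end{aligned}\tag{3}
$$
Add the single inequality
$$\sum_{i=1}^m\sum_{j=1}^{k_i}h_{i,j}\ge\tau. \tag{4}$$
The algorithm bisects on $\tau$. At each step it tests (3)–(4) by [9] for every choice of the $a_i,b_i$. It returns the last feasible $L$.

**Differences with [14]:** The closed form of [14] has rank at most $k$ and is optimal for one dataset. Our algorithm optimizes the original sum over $m$ datasets, for which rank $mk$ can be necessary. It is more expensive, and Theorems 3.3 and 3.4 show that this is unavoidable under standard assumptions.

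## 4. The Special Two Datasets Case

One dataset leads to a linear objective over projectors. A second dataset adds a quadratic term, even when its data matrix is almost identical to the first. For symmetric $H,E\in\mathbb R^{d\times d}$, define
$$\Phi(P)=\langle E,P\rangle-\|[H,P]\|^2,\qquad P\in\mathcal L_k^d. \tag{5}$$
Ayral et al. [1] studied this objective and its convex relaxation in connection with quantum embedding.

**Theorem 4.1.** *There is an absolute constant $c$ with the following property. Let $\Lambda\ge\max\{2,d,\|H\|,\|E\|\}$ and $0<\eta\le\Lambda^{-c}$. Set*
$$X_1=I-\eta H,\quad X_2=I+\eta H,\quad C_1=\alpha I+H+\eta E,\quad C_2=\alpha I-H+\eta E,$$
*where $\alpha$ makes both targets PSD. Then*
$$\Big|\sup_M\big(g_1(M)+g_2(M)\big)-2\alpha k-2\eta\max_P\Phi(P)\Big|\le\Lambda^c\eta^2 .$$

The supremum is over metrics of every rank. In Section A.7 we encode $k(k-3)/2$ arbitrary quadratic equations in (5), which gives both lower bounds for two datasets.

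## 5. Examples

Both examples use coordinate projectors as targets. Lemma A.1 turns them into examples with partition targets and the same conclusions.

**Rank $mk$ is needed:** Let $m\ge2$ and $d=mk$. Let $C_i$ project onto the $i$-th block of $k$ coordinates, and let $X_i=I+C_i$. Then $R(I)=0$. Zero risk forces $M$ to commute with each $C_i$ and to be positive definite on its range. Every optimum therefore has rank $mk$.

Now suppose the range of $M$ lies in that of a matrix $U$ with $k$ orthonormal columns. The projector onto the range of $X_iU$ is a prediction, so
$$g_i(M)\le4\operatorname{tr}\big((U^\top X_i^2U)^{-1}U^\top C_iU\big)\le4\langle UU^\top,C_i\rangle .$$
Thus $R(M)\ge2mk-8k$, while no metric has risk above $2mk$. This applies to the metric that [14] obtains by merging the datasets.

**The infimum need not be attained:** Take $m=2$, $k=1$ and $X_1=I_3$, and let $X_2$ have rows $(0,1,0)$ and $(1,0,1)$. Both targets project onto the first coordinate. Zero loss on the first dataset requires $M_{13}=0$ and $M_{11}>M_{22}$. Zero loss on the second then requires $M_{22}>M_{11}+M_{33}$, which is impossible.

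However, $M=vv^\top+\operatorname{diag}(0,1,0)$, with $v=(1,0,-t)^\top$ and $0<t<1$, has risk $2t^2/(1+t^2)$. Hence $\varepsilon$ cannot be removed from Theorem 3.2.

## 6. Discussion

The training problem of [14] is solvable in polynomial time when $m=1$, or when both $m$ and $k$ are fixed. Unless P = NP, fixing only $k$, or only some $m\ge2$, is not enough. Under ETH, the best exponent for $m\ge2$ has order $m^3k^2$.

Our algorithm settles a complexity question and is not intended for large $m$ or $k$. Two questions remain open. For $2\le m\le9$, our tight exponent bound uses general PSD targets, and the exponent for partition targets could be smaller. Our lower bounds also concern small additive errors, so they leave room for faster coarse approximations.

# A. Appendix

### A.1. Proof of Lemma 3.1

Suppose $M_j\to M$, and choose a worst prediction for each $M_j$ on dataset $i$. Every limit point of these predictions belongs to $f_M(X_i)$. By compactness, $\liminf g_i(M_j)\ge g_i(M)$. Taking $M_j=M+I/j$ proves the claim about positive definite metrics.

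For the rank bound we use a Nyström compression [18]. Fix $M$ and choose $P_i\in f_M(X_i)$. Let $\Pi$ project onto the sum of the ranges of the matrices $M^{1/2}X_i^\top P_i$, and put $M'=M^{1/2}\Pi M^{1/2}$. Its rank is at most $r$.

The matrices $K_i=X_iMX_i^\top$ and $K_i'=X_iM'X_i^\top$ satisfy $K_i'\preceq K_i$ and $K_i'P_i=K_iP_i$. For any $P\in f_{M'}(X_i)$,
$$\langle P,K_i\rangle\ge\langle P,K_i'\rangle\ge\langle P_i,K_i'\rangle=\langle P_i,K_i\rangle .$$
Hence $f_{M'}(X_i)\subseteq f_M(X_i)$, and $R(M')\le R(M)$.

Also $\operatorname{rank}K_i'\ge\operatorname{rank}(K_iP_i)=\min\{k,\operatorname{rank}K_i\}$, so regularity is preserved. If $M'=0$, then all $K_i$ vanish, every projector is a prediction for $M$, and any rank-one metric is at least as good. □

### A.2. Proof of Theorem 3.2

Let $\kappa_i$ be the sum of the $k-k_i$ smallest eigenvalues of the compression of $C_i$ to $\ker X_i^\top$. It does not depend on $M$, and it is zero if $k_i=k$.

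Consider a solution of (3) and put $M=LL^\top$. Drop the subscript $i$ on $X,C,a,b,\lambda,h,V$, and let $v_j$ be the columns of $V$. The vectors
$$u_j=XLv_j/\sqrt{\lambda_j},\qquad j\le b,$$
are orthonormal leading eigenvectors of $XMX^\top$, so $M$ is regular. They satisfy $u_j^\top Cu_j=h_j$. Moreover, $u_a,\dots,u_b$ span a full eigenspace, on which the compression of $C$ is $\operatorname{diag}(h_a,\dots,h_b)$.

- If $k_i=k$, the range of a prediction is spanned by $u_1,\dots,u_{a-1}$ and an arbitrary $(k-a+1)$-dimensional subspace of that eigenspace. By [7], the worst gain is $h_1+\dots+h_k$.
- If $k_i<k$, then $u_1,\dots,u_{k_i}$ span the range of $X$. A prediction adds any $(k-k_i)$-dimensional subspace of $\ker X^\top$. The worst such choice contributes $\kappa_i$.

In both cases
$$g_i(M)=\kappa_i+\sum_{j\le k_i}h_j. \tag{6}$$

Conversely, every regular $LL^\top$ extends to a solution of (3) for suitable $a,b$. Diagonalize $L^\top SL$ in decreasing order. Then, within the eigenspace of $\lambda_{k_i}>0$, diagonalize the compression of $L^\top BL$ in increasing order.

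By Lemma 3.1, the supremum of the feasible $\tau$ is therefore $\sup_M\sum_i(g_i(M)-\kappa_i)$. The value $\tau=0$ is feasible. No value above $\sum_i\langle X_iX_i^\dagger,C_i\rangle=\sum_i\operatorname{tr}(S_i^\dagger B_i)$ is feasible, and this bound has polynomial bit length. Bisection to width $\varepsilon/4$ thus takes polynomially many steps and gives the required $L$. Equation (2) then gives $R^*$, once the eigenvalue sums $\kappa_i$ have been approximated, which takes polynomial time.

It remains to bound the cost of one test. Replace each inequality $x\ge0$ by $x=y^2$, and each $x>0$ by $xy^2=1$, with a new variable $y$. Clear denominators and sum the squares of all equations. The result is a polynomial of constant degree in the entries of $L^\top S_iL$ and $L^\top B_iL$ and in $O(mr^2)$ auxiliary variables.

Thus [9] applies with $u=O(mr^2)$ and $\nu=dr+O(mr^2)=O(md^2)$. There are at most $r^{2m}$ choices of the $a_i,b_i$. The total cost is $(2md)^{O(mr^2)}\operatorname{poly}(\beta,\log(1/\varepsilon))$, and $r\le mk$. □

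### A.3. Proof of Proposition 3.5

The map $U_i=X_iS^{\dagger/2}/\sqrt{c_i}$ is an isometry on the range of $S$, and $X_i=\sqrt{c_i}\,U_iS^{1/2}$. All $k_i$ equal $k_0=\min\{k,\operatorname{rank}S\}$.

For regular $M$, let $\Pi'$ project onto $k_0$ leading eigenvectors of $S^{1/2}MS^{1/2}$. Then $U_i\Pi'U_i^\top$ projects onto $k_0$ leading eigenvectors of $X_iMX_i^\top$. Therefore
$$\sum_i(g_i(M)-\kappa_i)\le\sum_i\langle U_i\Pi'U_i^\top,C_i\rangle=\langle\Pi',G\rangle\le\langle\Pi,G\rangle .$$
For the stated metric, $X_iMX_i^\top=c_iU_i\Pi U_i^\top$ has rank exactly $k_0$, and both inequalities are equalities. Lemma 3.1 completes the proof. □

### A.4. Tools for the lower bounds

A rational PSD matrix can be written in polynomial time as $\sum_jw_jw_j^\top$ with rational vectors $w_j$. Indeed, take an $LDL^\top$ factorization, write each pivot $a/b$ as $ab/b^2$, and expand $ab$ in binary. Each power of two is a square or a sum of two squares.

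**Lemma A.1.** *Let $X$ and $F$ be rational, where $F$ has $k$ columns and $\|F\|_2\le1$. The dataset $(X,FF^\top)$ can be replaced in polynomial time by a rational dataset with a partition target and the same matrix $X^\top X$. The gain never increases, and it is unchanged whenever $\operatorname{rank}(XMX^\top)\ge k$.*

*Proof.* Write $I-FF^\top=\sum_{j=1}^sw_jw_j^\top$, and put $u=2s+1$, so that $u^2\ge4s$. Form a matrix $U$ with $k$ clusters of $u^2$ rows. Initially, each row of cluster $c$ is the transposed $c$-th column of $F$ divided by $u$. In the first cluster, add $w_j^\top/2$ to two rows and subtract it from two others, using different rows for different $j$.

The cluster means are unchanged. If $C'$ is the partition target of these clusters, then
$$U^\top C'U=FF^\top,\qquad U^\top U=FF^\top+\sum_jw_jw_j^\top=I .$$
Use the dataset $(UX,C')$. Each prediction $P$ for $X$ gives a prediction $UPU^\top$ for $UX$, with the same inner product against the target. If $\operatorname{rank}(XMX^\top)\ge k$, all predictions arise in this way. □

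When all data matrices have rank at least $k$, this replacement preserves $\sup_M\sum_ig_i(M)$, by Lemma 3.1.

A *quadratic system* consists of symmetric rational matrices $Q_1,\dots,Q_q$ of order $N$ and an integer $\Lambda\ge\max\{2,q,N\}$. We require $\sum_j\|Q_j\|\le1/2$ and a common denominator at most $\Lambda$. The system is

- a *yes-instance* if some unit vector $z$ has $z^\top Q_jz=0$ for all $j$;
- a *no-instance* if every unit vector $z$ has $\max_j|z^\top Q_jz|\ge1/\Lambda$.

**Lemma A.2.** *(a) Distinguishing the two cases is NP-hard, even if $\Lambda$ is written in unary.*

*(b) For each fixed integer $\gamma\ge1$, 3-SAT of size $\ell$ reduces to this problem with $q=3\gamma+1$, $N\le\gamma\,2^{O(1+\ell/\gamma)}$ and $\log\Lambda=O(\ell+\log\gamma)$, in time polynomial in $N$ and $\ell$.*

*Proof.* We give forms with integer coefficients. Dividing them by a common integer gives the required normalization.

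(a) Reduce from one-in-three SAT without negations [8], with $v$ variables. Use the forms $x_j^2-z_0^2$ and, for each clause $\{a,b,c\}$, the form $z_0(z_0+x_a+x_b+x_c)$. A satisfying assignment gives a common zero with $z_0=1$ and $x_j=\pm1$.

Suppose all forms have absolute value at most $\theta$ at a unit vector, where $\theta<1/(8v+8)$. Then $z_0^2\ge1/(2v+2)$. After rescaling to $z_0=1$, the errors are at most $\theta'=(2v+2)\theta<1/4$. Each $x_j$ is within $\theta'$ of a sign $s_j$. Each integer $1+s_a+s_b+s_c$ has absolute value at most $4\theta'<1$, so the signs satisfy all clauses.

(b) The standard reduction [6] gives a Subset Sum instance with $O(\ell)$ positive integers of $O(\ell)$ bits and a target $T$. We group the choices, as in the lower bound of [16] for $k$-SUM. Split the integers into $\gamma$ groups of nearly equal size, and let $\mathcal A_j$ be the set of subset sums of group $j$. In variables $z_0$, $t_j$ and $x_{ja}$ for $a\in\mathcal A_j$, use the forms
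$$\sum_ax_{ja}^2-z_0^2,\qquad\sum_aa\,x_{ja}^2-z_0t_j,\qquad\sum_aa^2x_{ja}^2-t_j^2\qquad(j\le\gamma),$$
together with $z_0\sum_jt_j-Tz_0^2$. A solution of Subset Sum gives a common zero with $z_0=1$ and each $x_j$ a coordinate vector.

Conversely, suppose all forms have absolute value at most $\theta$ at a unit vector. Let $W\ge1$ bound all subset sums. The first and third families give
$$1\le z_0^2+\gamma(1+W^2)(z_0^2+\theta)+\gamma\theta .$$
If $\theta$ is a sufficiently small inverse polynomial in $\gamma W$, we may rescale to $z_0=1$. The errors become $\theta'\le\operatorname{poly}(\gamma W)\theta\le1$, and $|t_j|\le2W$. The three families then give
$$\sum_a(a-t_j)^2x_{ja}^2\le(1+|t_j|)^2\theta',\qquad\sum_ax_{ja}^2\ge1-\theta'.$$
For a suitable inverse polynomial $\theta$, each $t_j$ is within $1/(4\gamma)$ of some $a_j\in\mathcal A_j$, and $|\sum_jt_j-T|\le1/4$. By integrality, $\sum_ja_j=T$. □

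**Convention:** In Sections A.5–A.7, an error term $O(x)$ is a scalar or matrix of norm at most $\Lambda^cx$. In the reductions we first enlarge $\Lambda$ so that $\Lambda\ge m,k$. We then choose parameters one after another as fixed integer powers of $\Lambda$. The exponent $c$ may depend on earlier choices, but never on the current choice or on the instance.

We say that $(m,k)$ *encodes $q$ equations* if every quadratic system with at most $q$ forms can be mapped, in time $(mkN\log\Lambda)^{c}$, to an instance of (1) with parameters $m,k$ and to rationals $\tau$ and $\varepsilon\ge\Lambda^{-c}$, such that
$$\text{yes}\ \Longrightarrow\ R^*\le\tau,\qquad\text{no}\ \Longrightarrow\ R^*\ge\tau+3\varepsilon .$$
Here $c$ is an absolute constant. Our constructions are uniform in $m$ and $k$.

### A.5. Encoding equations with many datasets

**Proposition A.3.** *Let $m\ge10$, $k\ge1$ and $p=\lfloor(m-4)/3\rfloor$. Then $(m,k)$ encodes $p(p-1)^2k^2/2$ equations, with partition targets.*

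*Proof.* Some datasets will force the metric to contain $s=pk$ copies of one vector $z$. Each further pair of datasets then tests about $s^2/2$ equations in $z$.

**A rigid family of subspaces:** We use graph subspaces, as in constructions of transitive lattices [10]. Split $I_s=[Z_1,\dots,Z_p]$ into blocks of $k$ columns. With $D=\operatorname{diag}(1,\dots,k)$, put
$$Z_{p+1}=\sum_{a\le p}Z_a,\qquad Z_{p+2}=Z_1+Z_2D,\qquad Z_{p+3}=Z_1+Z_2\mathbf 1\mathbf 1^\top .$$
Let $\Pi_a=I-Z_aZ_a^\dagger$, and note that $Z_a^\top Z_a\succeq I$. For every $F\in\mathbb R^{s\times s}$,
$$\Pi_aFZ_a=O(\theta)\ \text{ for all }a\quad\Longrightarrow\quad F=\frac{\operatorname{tr}F}{s}I+O(\theta). \tag{7}$$
Indeed, the conditions for $a\le p$ give $F=\operatorname{diag}(F_1,\dots,F_p)+O(\theta)$. For $a>p$ we have $FZ_a=Z_aY_a+O(\theta)$ for some $Y_a$, and the first block row gives $Y_a=F_1+O(\theta)$. The other block rows give, in turn,
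$$F_b=F_1+O(\theta)\ \ (b\le p),\qquad[F_1,D]=O(\theta),\qquad[F_1,\mathbf 1\mathbf 1^\top]=O(\theta).$$
Up to $O(\theta)$, the second relation makes $F_1$ diagonal, and the third makes its diagonal constant.

**The datasets:** The feature space is $\mathbb R^{N+1}\otimes\mathbb R^s$. The first factor has basis $e_0,\dots,e_N$, and $M_{jl}$ denotes the corresponding $s\times s$ block of $M$.

Assign the given forms to distinct triples $(b,u,v)$ with $1\le b\le p$ and $k<u\le v\le s$. There are at least $p(p-1)^2k^2/2$ triples. Write $Q_{buv}=Q_{bvu}$ for the assigned matrix, or zero for an unused triple. With $E_{uv}$ the matrix units of order $s$, define
$$H_b=\sum_{u,v>k}\operatorname{diag}(0,Q_{buv})\otimes E_{uv},\qquad\Gamma=\operatorname{diag}(0,I_N)\otimes\Pi_1 .$$
Since $\Gamma$ is a projector, $H_b=\Gamma H_b\Gamma$ and $\|H_b\|\le1$, both matrices $\Gamma\pm H_b$ are PSD.

Each data matrix consists of $k$ rows $T$ followed by further rows $A$. Write $C_0=\operatorname{diag}(I_k,0)$. Let $\delta$ be small and $\mu=1+\delta^2/2-\delta^3$.

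- **Type I**, for each $a\le p+3$: take $T=e_0^\top\otimes Z_a^\top$ and $A=\frac12I_{N+1}\otimes\Pi_a$. The target is $C_0$.
- **Type II**, for each $b\le p$ and each sign: take $T=(1+\delta)e_0^\top\otimes Z_1^\top$ and a rational $A$ with $A^\top A=\Gamma\pm H_b$. The target is $C_0$.
- **Type III**, once: take $T=e_0^\top\otimes Z_1^\top$. Let $A$ stack the blocks $\delta e_j^\top\otimes Z_1^\top$ for $j=1,\dots,N$, followed by $\mu e_0^\top\otimes Z_2^\top$. The target is $\delta^8C_0$.

This makes $3p+4$ datasets. Repeat one of Type I as needed to reach $m$. Define the *deficit* of a metric as $\sum_i(\operatorname{tr}C_i-g_i(M))$. Each summand is nonnegative. We write $K=XMX^\top$ for the dataset under discussion.

**From a solution to a metric:** Let $z$ be a unit solution, let $y=(1,z)$, and take $M=yy^\top\otimes I_s$.

For Type I, $K=\operatorname{diag}(Z_a^\top Z_a,\frac14yy^\top\otimes\Pi_a)$. The second block has spectral norm at most $1/2$, so the only prediction is $C_0$.

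For Type II, $TMT^\top=(1+\delta)^2I$. Also $AMT^\top=0$, because $A^\top A(y\otimes Z_1)=0$. The nonzero eigenvalues of $AMA^\top$ are those of
$$(y\otimes I)^\top(\Gamma\pm H_b)(y\otimes I)=\|z\|^2\Pi_1\pm\sum_{u,v>k}(z^\top Q_{buv}z)E_{uv}. \tag{8}$$
This matrix equals $\Pi_1$, so again the only prediction is $C_0$.

For Type III, $K=(ww^\top\otimes I_k)\oplus\mu^2I_k$ with $w=(1,\delta z)$. Since $\mu^2<1+\delta^2$, the prediction $P$ satisfies $\langle P,C_0\rangle=k/(1+\delta^2)$. The deficit is thus at most $k\delta^{10}\le\delta^8/4$.

**From a metric to a solution:** Suppose $M\succ0$ has deficit at most $\delta^8/2$. Normalize $\operatorname{tr}M_{00}=s$, and put $\theta=\delta^4$.

For Types I and II, every prediction satisfies $\|P-C_0\|^2=2(k-\langle P,C_0\rangle)\le\theta^2$. From $\|PKP\|_2=\|K\|_2$ and $P^\perp KP=0$ we obtain
$$\|K\|_2\le\frac{\|TMT^\top\|_2}{1-2\theta},\qquad\|AMT^\top\|_2\le2\theta\|K\|_2. \tag{9}$$
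The matrix $TMT^\top$ involves only $M_{00}$, so $K=O(1)$. In particular, Type I with $a=1,2$ bounds every diagonal entry of $M$, and hence $M=O(1)$.

Type I also gives $\Pi_aM_{j0}Z_a=O(\theta)$ for all $a$ and $0\le j\le N$. By (7), $M_{j0}=y_jI+O(\theta)$ for a vector $y=(1,z)=O(1)$. Let $M_{\cdot0}$ be the first block column of $M$. The Schur complement inequality yields
$$M\succeq M_{\cdot0}M_{00}^{-1}M_{\cdot0}^\top=yy^\top\otimes I_s+O(\theta).$$
For Type II, (9) now gives $\|AMA^\top\|_2\le1+O(\delta)$. The largest eigenvalue of (8) is therefore at most $1+O(\delta)$ for both signs. Consequently,
$$\|z\|^2+|z^\top Q_jz|\le1+O(\delta)\qquad\text{for all }j. \tag{10}$$

It remains to bound $\|z\|$ from below. For Type III,
$$K=(K'\oplus\mu^2I_k)+O(\delta^4),\qquad K'=\begin{pmatrix}I_k&\delta z^\top\otimes I_k\\ \delta z\otimes I_k&O(\delta^2)\end{pmatrix}.$$
Taking a Schur complement shows that $\lambda_{\max}(K')\le1+\delta^2\|z\|^2+O(\delta^4)$. Suppose $\|z\|^2\le1-4\delta$. Since $\mu^2=1+\delta^2-2\delta^3+O(\delta^4)$, we get $\lambda_{\max}(K')\le\mu^2-\delta^3$.

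Comparing a prediction $P$ with the projector onto the last $k$ coordinates then gives
$$k\mu^2-O(\delta^4)\le\langle P,K\rangle\le k\mu^2-\delta^3\langle P,C_0\rangle+O(\delta^4).$$
Hence $\langle P,C_0\rangle=O(\delta)$. This dataset alone has deficit $\delta^8(k-O(\delta))>\delta^8/2$, a contradiction.

Thus $\|z\|^2>1-4\delta$, and (10) makes every form $O(\delta)$ at $z/\|z\|$. For $\delta$ a sufficiently small fixed power of $\Lambda$, this excludes a no-instance.

By Lemma 3.1, the infimum of the deficit is at most $\delta^8/4$ on yes-instances and at least $\delta^8/2$ on no-instances. All data matrices have rank at least $k$, and all targets have the form required by Lemma A.1. That lemma and (2) finish the proof. □

### A.6. Proof of Theorem 4.1

Put $T=X_2X_1^{-1}$. This matrix is symmetric, and $T^{\pm2}=e^{\pm4\eta H}+O(\eta^3)$. Let $M$ have rank at least $k$, and write $K_i=X_iMX_i^\top$. Then $K_2=TK_1T$.

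Take predictions $P_i=U_iU_i^\top$, where the columns of $U_i$ are orthonormal eigenvectors. Let $D_i\succ0$ be the diagonal matrix of their eigenvalues. Since $K_2\succeq TU_1D_1U_1^\top T$, monotonicity of eigenvalues gives
$$\det D_2\ge\det D_1\cdot\det(U_1^\top T^2U_1).$$
Exchanging the two datasets and multiplying the inequalities, we find
$$\det(U_1^\top T^2U_1)\,\det(U_2^\top T^{-2}U_2)\le1. \tag{11}$$
Equality holds if $M$ has rank $k$.

For any projector $P=UU^\top$ with $U^\top U=I$, we have
$$\|[H,P]\|^2=2\langle H^2,P\rangle-2\|PHP\|^2. \tag{12}$$
Taylor expansion therefore gives
$$\log\det(U^\top e^{xH}U)=x\langle H,P\rangle+\tfrac14x^2\|[H,P]\|^2+O(|x|^3).$$
Take logarithms in (11), use $x=\pm4\eta$, and divide by $4\eta$:
$$\langle H,P_1-P_2\rangle\le-\eta\big(\|[H,P_1]\|^2+\|[H,P_2]\|^2\big)+O(\eta^2).$$
By the definition of the targets,
$$\langle P_1,C_1\rangle+\langle P_2,C_2\rangle\le2\alpha k+\eta\big(\Phi(P_1)+\Phi(P_2)\big)+O(\eta^2). \tag{13}$$
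The error is uniform in $M$, so Lemma 3.1 gives the upper bound.

For the lower bound, let $P$ maximize $\Phi$ and take $M=X_1^{-1}PX_1^{-1}$. Both predictions are unique, with $P_1=P$ and $P_2=P+O(\eta)$. Since $M$ has rank $k$, (13) is an equality up to $O(\eta^2)$. □

### A.7. Encoding equations with two datasets

**Proposition A.4.** *For $k\ge4$, the pair $(2,k)$ encodes $k(k-3)/2$ equations with PSD targets. Partition targets can be obtained, with the same time and gap bounds, by increasing the number of clusters to $k+2k(N+1)$.*

*Proof.* Let $d=k(N+1)$, and divide matrices of order $d$ into blocks of order $N+1$. We choose a small $\delta$, a large $t$, a large $\omega$ and a small $\eta$, in that order.

**Block-diagonal projectors:** Let $\mathcal E$ be the edge set of the cycle $1,2,\dots,k,1$. Assign the given forms to the $k(k-3)/2$ other pairs, writing $Q_{ab}$ for the assigned matrix or zero. Define a skew-symmetric $J$ with zero diagonal blocks by setting, for $a<b$,
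$$J_{ab}=\begin{cases}\delta^{-1}\operatorname{diag}(-1,\delta^{-2}I_N),&\{a,b\}\in\mathcal E,\\ \delta^{-1}\operatorname{diag}(0,\delta^{-2}Q_{ab}),&\text{otherwise.}\end{cases}$$
Put $W=I_k\otimes\operatorname{diag}(0,\delta^{-2}I_N)$ and $\psi_0(P)=\|PJP\|^2+\langle W,P\rangle$. Let $\psi_0^*$ be its minimum over block-diagonal $P\in\mathcal L_k^d$.

If the blocks of $P$ project onto unit vectors $(c_a,\delta z_a)$, then
$$\psi_0(P)=\sum_a\|z_a\|^2+\frac2{\delta^2}\Big(\sum_{\{a,b\}\in\mathcal E}(z_a^\top z_b-c_ac_b)^2+\sum_{\{a,b\}\notin\mathcal E}(z_a^\top Q_{ab}z_b)^2\Big). \tag{14}$$
Given a unit solution $z$, take $c_a=(1+\delta^2)^{-1/2}$ and $z_a=c_az$. This shows $\psi_0^*\le k$.

Conversely, suppose a block-diagonal $P$ has $\psi_0(P)\le k+\delta$. The range of a block of rank at least two contains a unit vector with first coordinate zero. Such a block contributes at least $\delta^{-2}>k+\delta$ to $\langle W,P\rangle$. Since the ranks sum to $k$, all blocks have rank one, and (14) applies.

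Choose $c_a\ge0$. Then $z_a=O(1)$, $c_a=1-O(\delta^2)$, and $z_a^\top z_b=1+O(\delta)$ on the cycle. It follows that
$$\sum_{\mathcal E}\|z_a-z_b\|^2=2\sum_a\|z_a\|^2-2\sum_{\mathcal E}z_a^\top z_b=O(\delta).$$
Thus $z_a=z_1+O(\sqrt\delta)$ and $\|z_1\|=1+O(\sqrt\delta)$. By (14), $z_1^\top Q_{ab}z_1=O(\sqrt\delta)$ for every assigned form. For small $\delta$, a no-instance therefore has $\psi_0^*>k+\delta$.

**All projectors:** Let $H_0=\operatorname{diag}(1,\dots,k)\otimes I_{N+1}$ and $H=tH_0$. Define
$$\psi(P)=\|P^\perp(H-J)P\|^2+\psi_0(P).$$
The symmetric matrix $PHP$ is orthogonal to the skew-symmetric matrix $PJP$. Hence
$$\psi(P)=\|(H-J)P\|^2-\|PHP\|^2+\langle W,P\rangle .$$
By (12), $-2\psi$ is exactly the function $\Phi$ of (5) with
$$E=2\big(H^2-(H-J)^\top(H-J)-W\big).$$
We claim that
$$\min_{P\in\mathcal L_k^d}\psi(P)=\psi_0^*+O(1/t). \tag{15}$$

For the upper bound we use a rotation of Schrieffer–Wolff type [17]. Let $\Theta$ be a block-diagonal projector attaining $\psi_0^*$. The matrix $Y=\Theta^\perp J\Theta-\Theta J\Theta^\perp$ is symmetric and has zero diagonal blocks. Define $\Omega_{aa}=0$ and $\Omega_{ab}=Y_{ab}/(a-b)$. Then $\Omega$ is skew-symmetric and $[H_0,\Omega]=Y$. The orthogonal matrix $U=e^{\Omega/t}$ satisfies
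$$\Theta^\perp U^\top(H-J)U\Theta=\Theta^\perp(tH_0+Y-J)\Theta+O(1/t)=O(1/t).$$
Thus $\psi(U\Theta U^\top)=\psi_0^*+O(1/t)$.

For the lower bound, let $P$ minimize $\psi$. All terms of $\psi$ are nonnegative and $\psi(P)=O(1)$, so $P^\perp H_0P=O(1/t)$. Hence $[H_0,P]=O(1/t)$, and the off-diagonal blocks of $P$ are $O(1/t)$. Delete them and round the eigenvalues to $0$ or $1$. By Weyl's inequality, this gives a block-diagonal rank-$k$ projector within $O(1/t)$ of $P$. Therefore $\psi(P)\ge\psi_0(P)\ge\psi_0^*-O(1/t)$, which proves (15).

For large $t$ we conclude that
$$\text{yes}\ \Longrightarrow\ \max\Phi\ge-2k-\delta/4,\qquad\text{no}\ \Longrightarrow\ \max\Phi\le-2k-7\delta/4. \tag{16}$$
Take $\alpha=tk+1$. Theorem 4.1 with $\eta$ sufficiently small, together with (2), proves the assertion for PSD targets.

**Partition targets:** To apply Lemma A.1, the rank of each target must not exceed the number of clusters. Put $k'=k+2d$ and $h=\alpha+\eta\omega$, where $\eta\le1/\omega$. Define
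$$H'=H\oplus hI_d\oplus(-h)I_d,\qquad E'=E\oplus\omega I_{2d},\qquad\Xi=0_d\oplus I_{2d}.$$
Let $\Phi'$ be the function (5) for $H',E'$ on $\mathcal L_{k'}^{3d}$. Then $\Phi'(P\oplus I_{2d})=2d\omega+\Phi(P)$.

The function $\Phi'(P')-\omega\langle P',\Xi\rangle$ is bounded and Lipschitz with constants $O(1)$, independently of $\omega$ and $\eta$. A maximizer $P'$ of $\Phi'$ must therefore satisfy
$$\omega\|(I-P')\Xi\|^2=\omega\big(2d-\langle P',\Xi\rangle\big)=O(1).$$
Rounding eigenvalues as above, we find that $P'$ is within $O(\omega^{-1/2})$ of some $P\oplus I_{2d}$ with $P\in\mathcal L_k^d$. Since $\langle P',\Xi\rangle\le2d$,
$$\max\Phi'=2d\omega+\max\Phi+O(\omega^{-1/2}).$$
For large $\omega$, a gap of at least $\delta$ survives from (16).

Apply Theorem 4.1 to $H',E'$. Their norms are bounded independently of $\eta$, so a small $\eta$ gives a gap of at least $\eta\delta$ in the optimal gain. The targets are
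$$(\alpha I+H+\eta E)\oplus2hI_d\oplus0_d,\qquad(\alpha I-H+\eta E)\oplus0_d\oplus2hI_d .$$
They are PSD and have rank at most $2d\le k'$.

Divide both targets by one integer of size $O(1)$ so that their spectral norms are at most $1/2$. Approximate each by $FF^\top$, where $F$ is rational, has $k'$ columns, and satisfies $\|F\|_2\le1$. To do so, round the square roots of the pivots in an $LDL^\top$ factorization. A spectral error $\zeta$ changes each gain by at most $k'\zeta$, so a small fixed power $\zeta$ of $\Lambda$ preserves half the gap. The data matrices are invertible, and Lemma A.1 completes the construction. □

### A.8. Proofs of Theorems 3.3 and 3.4

*Proof of Theorem 3.3.* A dataset with $n_i=k$ and $C_i=I_k$ always has zero loss. Adding such datasets extends Proposition A.4 to $2\le m\le9$. Together with Proposition A.3, this shows that every pair with $m\ge10$, or with $m\ge2$ and $k\ge4$, encodes $\Omega(m^3k^2)$ equations.

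Hence there is an absolute $c_1>0$ such that all but finitely many pairs with $m\ge2$ encode $3\gamma+1$ equations, for an integer $\gamma\ge c_1m^3k^2$. Fix such a pair. By Lemma A.2(b), 3-SAT of size $\ell$ reduces to (1) with running time and output length at most $\operatorname{poly}(\ell)\,2^{c_2\ell/\gamma}$, where $c_2$ is absolute.

An algorithm with time $O(\sigma^{c\,m^3k^2})$ would then decide 3-SAT in time $\operatorname{poly}(\ell)\,2^{\rho\ell}$, with
$$\rho=\frac{c_2}{c_1}\Big(c+\frac1{m^3k^2}\Big).$$
Take $c=c_0c_1/(2c_2)$. Apart from finitely many pairs, $\rho<c_0$, which contradicts ETH. For $m\ge10$, the reduction uses only partition targets. □

*Proof of Theorem 3.4.* Start from Lemma A.2(a), where $\Lambda$ is polynomially bounded. The constructions above then have polynomial size and an inverse polynomial gap.

For (a), apply Proposition A.3 with the given $k$ and $m=3(q+2)+4$.

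For (b), apply the partition version of Proposition A.4 with $k=q+4$. The matrices $S_1$ and $S_2$ are $(I-\eta H')^2$ and $(I+\eta H')^2$, and Lemma A.1 preserves them. For small $\eta$ they satisfy $(1-\xi)S_1\preceq S_2\preceq(1+\xi)S_1$. □
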